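# Hidden Jumps and the Optimal Rate for Price-Driven Spot Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel estimators of spot variance converge at rate $n^{-1/4}$ because they treat the movement of volatility inside the window as noise. If volatility is driven by the shocks that move the price, this movement can be read from the price path, provided diffusive returns can be told apart from jumps. We determine the cost of the jumps that are too small to be recognized. We consider Itô semimartingales with bounded, mean-square Hölder coefficients, nonvanishing volatility and jump scale, and stable-like jumps of index $Y\in(1,2)$. When the variance is price-driven up to a finite-variation term, the minimax rate is $n^{-1/3}$ for $Y<4/3$ and $n^{-(4-Y)/8}(\log n)^{(2-Y)/8}$ for $Y\ge4/3$. In the second range, if volatility responds differently to diffusive returns and to jumps, we obtain a feasible CLT. In a family of fully specified models, no estimator has a smaller asymptotic variance. The results extend to volatility with an additional Brownian shock of any known order of magnitude.

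**Keywords:** high-frequency data, spot volatility, leverage effect, infinite variation jumps, minimax rates.

## 1. Introduction

Recovering the spot variance $c_\tau=\sigma_\tau^2$ of an Itô semimartingale $X$ from $n$ high-frequency returns is a basic task of financial econometrics. The usual method averages squared returns with a kernel $K$ and a bandwidth $b$. Its asymptotic variance is
$$\frac{2c_\tau^2\|K\|_2^2}{nb}+b\,\tilde\sigma_\tau^2\|L\|_2^2,\tag{1.1}$$
where $\tilde\sigma$ is the volatility of $c$ and $L$ is the signed tail integral of $K$. The first term is sampling error. The second comes from the movement of $c$ inside the window. The minimum, $c_\tau|\tilde\sigma_\tau|/\sqrt{2n}$, is attained by the two-sided exponential kernel (Foster and Nelson, 1996; Figueroa-López and Li, 2020).

Research on jumps of infinite variation has concentrated on the bias they add to such averages. With the truncation of Mancini (2009), the rate $n^{-1/4}$ was obtained for jump activity $Y<4/3$ by Jacod and Protter (2012) and Figueroa-López and Wu (2024). Liu, Liu and Liu (2018) localized the characteristic function method of Jacod and Todorov (2014) and covered symmetric stable jumps of any index, at a slower rate. Boniece, Figueroa-López and Zhou (2025) recovered (1.1) for stable-like jumps with $Y<20/11$. They subtract from the truncated kernel estimator a bias whose leading term is the variance of the jumps below the threshold.

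The second term of (1.1), however, is partly observable. Write $dX=\sigma\,dW+\chi\,dJ$ and
$$dc=\beta\,\sigma\,dW+\alpha\,\chi\,dJ+\gamma\,dW',\tag{1.2}$$
up to terms of finite variation. Here $J$ carries the jumps and $W'$ is independent of $W$. The coefficients $\beta$ and $\alpha$ measure continuous and discontinuous leverage (cf. Aït-Sahalia et al., 2017). For specified diffusion models, Nelson and Foster (1994) and Nelson (1996) showed that an optimal filter or smoother also uses the signed returns, which in effect replaces $\tilde\sigma$ by $\gamma$.

We call the volatility *price-driven* if $\gamma\equiv0$. This is the case in the diffusion limit of the GARCH model of Heston and Nandi (2000). It is also the case if volatility moves only by jumping with the price, an idealization of the findings of Todorov and Tauchen (2011). If $\beta\ne\alpha$, using (1.2) requires splitting the price path into its two parts, and with infinitely many small jumps this cannot be done exactly. We therefore ask: *how much of the second term in (1.1) can be removed when the price has jumps of infinite variation?*

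The answer involves the quantity that debiasing removes. Let $\epsilon_n$ be the variance per unit time of the jumps smaller than $\{(2-Y)c_\tau\log n/n\}^{1/2}$. We show that these jumps act on the estimation problem like an additional unobserved Brownian shock to volatility. For $4/3\le Y<2$, under Assumption 1 and the nondegeneracy condition (3.4) below, we construct an estimator with asymptotic variance
$$\frac{c_\tau}{\sqrt{2n}}\sqrt{\gamma_\tau^2+(\beta_\tau-\alpha_\tau)^2\epsilon_n}.\tag{1.3}$$
We prove that (1.3) cannot be improved in a family of models whose law is completely known. Table 1 lists the resulting minimax rates.

**Table 1.** Minimax rates under Assumption 1 (Theorem 4.2).

| Volatility | Jump activity | Error rate |
|---|---|---|
| price-driven | $1<Y<4/3$ | $n^{-1/3}$ |
| price-driven | $4/3\le Y<2$ | $n^{-(4-Y)/8}(\log n)^{(2-Y)/8}$ |
| $\gamma=O(\bar\gamma_n)$ | $1<Y<2$ | the larger of the above and $n^{-1/4}\bar\gamma_n^{1/2}$ |

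To our knowledge, the second row and the jump term in (1.3) are new. The obstruction differs from that of Jacod and Reiss (2014), which is due to an unknown Lévy measure. Liu (2026) gives minimax rates for integrated leverage and volatility of volatility over nonparametric jump classes, with the correlation bounded away from $\pm1$.

Our threshold is the one that Figueroa-López and Mancini (2019) found to minimize the mean squared error of truncated realized variance. The principle that signals below such a threshold are lost entirely is familiar from sparse normal means (Donoho and Johnstone, 1994). Our lower bound is an information inequality in the spirit of Bobrovsky and Zakai (1976), with jump sizes perturbed as in Bismut (1983). Its main ingredient is a perturbation that exchanges a Brownian increment for a jump and leaves all the data unchanged.

Section 2 gives the model and the estimator, Section 3 the CLT, and Section 4 the lower bounds. The theorems are proved in Appendix A and the supporting estimates in Appendix B.

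## 2. Setting and background

On a filtered probability space, let $(W,W',J)$ be an $(\mathcal F_t)$-Lévy process with independent components. The first two are standard Brownian motions. The third is a pure-jump martingale with compensated jump measure $\bar{\mathfrak n}$ and Lévy density
$$\nu(x)=\big(C_+\mathbf 1_{\{x>0\}}+C_-\mathbf 1_{\{x<0\}}\big)q(x)|x|^{-1-Y}.$$
With $\sigma=\sqrt c$, and with left limits understood in the integrands, let
$$X_t=X_0+F_t+\int_0^t\sigma_s\,dW_s+\int_0^t\chi_s\,dJ_s,$$
$$c_t=c_0+\tilde F_t+\int_0^t\beta_s\sigma_s\,dW_s+\int_0^t\alpha_s\chi_s\,dJ_s+\int_0^t\gamma_s\,dW'_s .$$
We write $\mathbb E_s$ for conditional expectation given $\mathcal F_s$. The density $\nu$ and a constant $A\ge2$ are fixed.

**Assumption 1.** The following hold for $0\le s\le t\le1$.

1. We have $1<Y<2$ and $C_\pm>0$. The function $q\ge0$ is bounded, vanishes outside $[-1,1]$, tends to $1$ at $0$, and satisfies $\int_{-1}^1|q(x)-1||x|^{-Y}dx<\infty$.
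2. The processes $F,\tilde F$ are adapted, of finite variation, and $\mathbb E_s\int_s^t(|dF|+|d\tilde F|)\le A(t-s)$.
3. Each $U\in\{c,\chi,\beta,\alpha,\gamma\}$ is adapted and càdlàg, with $|U|\le A$ and $\mathbb E_s|U_t-U_s|^2\le A(t-s)$. Moreover $c,\chi\ge1/A$.

Given $\bar\gamma_n\in[0,1]$, let $\mathcal P_n$ be the class of such models with $|\gamma|\le A\bar\gamma_n$. The price-driven class corresponds to $\bar\gamma_n=0$.

**Remark 2.1.** Drift and large jumps are included in $F$. In the notation of Boniece, Figueroa-López and Zhou (2025), $\beta=\rho\tilde\sigma/\sigma$, $\gamma=\tilde\sigma\sqrt{1-\rho^2}$ and $\alpha=0$. Apart from the usual localization, we ask for more than they do in three respects: $\chi$ never vanishes, $\beta$ and $\gamma$ are regular in mean square, and the volatility jumps not driven by $J$ have finite variation. On the other hand, $J$ need not be independent of $\sigma$.

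We observe $X$ at $t_i=i\Delta$, where $\Delta=1/n$, and fix $\tau\in(0,1)$. Moving $\tau$ to the nearest sampling time changes the coefficients by $O_P(\Delta^{1/2})$, which is negligible below, so we assume $\tau=t_{i_0}$. Define
$$v_n(t)^2=(2-Y)c_t\Delta\log n,\qquad \epsilon_n(t)=\frac{(C_++C_-)\chi_t^Y}{2-Y}\,v_n(t)^{2-Y},$$
$$s_n(t)^2=\gamma_t^2+(\beta_t-\alpha_t)^2\epsilon_n(t),\qquad V_n(t)=\frac{c_t\,s_n(t)}{\sqrt{2n}}.$$
The order of $s_n$, the rate, and the order of the bandwidth are
$$\ell_n=\max\big\{\bar\gamma_n,\ (\Delta\log n)^{(2-Y)/4},\ n^{-1/6}\big\},\qquad r_n=n^{-1/4}\ell_n^{1/2},\qquad b_n=\frac1{\ell_n\sqrt n}.\tag{2.1}$$
Thus $r_n=\ell_n\sqrt{b_n}=(nb_n)^{-1/2}\ge n^{-1/3}$ and $n^{-1/2}\le b_n\le n^{-1/3}$.

The estimator is built in four steps, with $k=\lfloor n^{2/5}\rfloor$, $u_n=1/\log n$ and $N=\lceil\log\log n\rceil$. It is set to zero if any step is undefined.

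**Step 1: debiased block variances.** For the blocks $I_j=\{i_0+jk+1,\dots,i_0+(j+1)k\}$, let
$$\hat\phi_j(u)=\frac1k\sum_{i\in I_j}e^{\mathrm iu\Delta_iX/\sqrt\Delta},\qquad \hat c_j(u)=-\frac2{u^2}\log\big(|\hat\phi_j(u)|\vee\tfrac12\big).$$
Let $\mathcal D(u)$ be the average of $\hat c_j(u/2)-\hat c_j(u)$ over the blocks in $[0,\tau/2]$, and set
$$\hat Y=2-\log_2\frac{\mathcal D(u_n/2)}{\mathcal D(u_n)},\qquad \tilde c_j=\hat c_j(u_n)-\frac{\hat c_j(u_n/2)-\hat c_j(u_n)}{2^{2-\hat Y}-1}.$$
This is a variant of the correction of Jacod and Todorov (2014), in the global-local form studied by Boniece, Figueroa-López and Zhou (2025). Define $\hat r_n,\hat b_n$ by (2.1) with $\hat Y$ in place of $Y$.

**Step 2: splitting the path.** Let $d$ be the smallest multiple of $k\Delta$ above $N\hat b_n$, and let $T=\tau-(3N+1)d$. Let $c^\circ$ be $\hat c_j(u_n)$ for the block ending at $T$, and put
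$$v^2=(1+N^{-1})(2-\hat Y)\,c^\circ\Delta\log n,\qquad g(x)=x\,\vartheta\big(N(|x|/v-1)\big).$$
Here $\vartheta:\mathbb R\to[0,1]$ is a fixed smooth function equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $t_i\ge T$, the retained and discarded parts of the path are
$$P_{t_i}=\sum_{T<t_l\le t_i}g(\Delta_lX),\qquad Q_{t_i}=X_{t_i}-P_{t_i}.$$
For a process $U$ and block weights $w=(w_j)$, write
$$\bar U_j=\frac1k\sum_{i\in I_j}U_{t_{i-1}},\qquad w[U]=\sum_jw_j(\bar U_j-U_\tau).$$

**Step 3: local regression.** Divide $(T,\tau-d]$ into $N$ consecutive triples of intervals of length $d$. For $l\le N$, let $w^{(l)}$ give weight $k\Delta/d$, $-2k\Delta/d$ and $k\Delta/d$ to each block in the first, second and third interval of the $l$th triple. Form the vectors
$$\mathbf C=\Big(\sum_jw_j^{(l)}\tilde c_j\Big)_{l\le N},\qquad \mathbf P=(w^{(l)}[P])_{l\le N},\qquad \mathbf Q=(w^{(l)}[Q])_{l\le N}.$$
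Let $(\hat\beta,\hat\alpha)$ minimize $|\mathbf C-\beta\mathbf P-\alpha\mathbf Q|^2+\hat r_n^2\alpha^2$, and put $\hat s^2=|\mathbf C-\hat\beta\mathbf P-\hat\alpha\mathbf Q|^2/(Nd)$.

**Step 4: smoothing.** Let $b=\sqrt2\,c^\circ/(\hat s\sqrt n)$. On the blocks in $(\tau-d,\tau+d]$, take weights $w_j\propto\exp(-|j+\frac12|k\Delta/b)$ with sum one. The estimator is
$$\hat c_n=\sum_jw_j\tilde c_j-\hat\beta\,w[P]-\hat\alpha\,w[Q].\tag{2.2}$$

Its only input besides the data is $\bar\gamma_n$.

**Notation.** Constants $C,C'>0$ may change from line to line, and bounds are meant for large $n$. We write $O_1(x_n)$ for a variable whose expected absolute value is at most $Cx_n$, and $\mathbb E_{i-1}$ for $\mathbb E_{t_{i-1}}$. Limits are taken along an arbitrary sequence of models in $\mathcal P_n$.

## 3. Main results

The first result describes the two inputs of (2.2). Let
$$\omega_n=\max\big\{(\log n)^{-1/2},\ \sqrt{b_n}/\ell_n\big\}.$$
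Since $b_n/\ell_n^2=n^{-1/2}\ell_n^{-3}$, we have $\omega_n\le1$ always, and $\omega_n\le(\log n)^{-1/4}$ if $Y\ge4/3$.

**Proposition 3.1.** *Let Assumption 1 hold. If $Y\ge4/3$, then with probability tending to one*
$$|\hat Y-Y|\le n^{-3/8}\Delta^{Y/2-1}\le n^{-1/24}.\tag{3.1}$$
*Now condition on $\mathcal F_{\tau/2}$, and suppose either that (3.1) holds or that $\hat Y$ is replaced by $Y\in(1,2)$. The following statements hold both for the above $N$ and for $N=2$.*

1. *With $Z_i=\Delta_iW/\sqrt\Delta$, each block after $\tau/2$ satisfies*
$$\tilde c_j=\bar c_j+\frac1k\sum_{i\in I_j}\big\{c_{t_{i-1}}(Z_i^2-1)+\eta_i\big\}+O_1(n^{-3/8}\log n),\tag{3.2}$$
*where the $\eta_i$ are martingale differences with $\mathbb E_{i-1}\eta_i^2\le Cu_n^4$. The remainder bound also holds conditionally on the start of the block.*

2. *The event $\Omega_n=\{|c^\circ/c_T-1|\le1/\log n\}\in\mathcal F_T$ has probability tending to one. On it, each weight vector $w$ of Steps 3 and 4 satisfies*
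$$w[P]=\sigma_Tw[W]+w[G]+O_1(N^6\omega_nr_n),\qquad G_t=\int_T^t\!\!\int g(\chi_Tx)\,\bar{\mathfrak n}(ds,dx).\tag{3.3}$$

Thus the small jumps can be removed from the block variances, but they remain in the retained path as the martingale $G$.

**Theorem 3.2.** *Let Assumption 1 hold with $4/3\le Y<2$, and consider any sequence of models in $\mathcal P_n$ such that*
$$\ell_n/s_n(\tau)=O_P(1).\tag{3.4}$$
*Then*
$$\frac{\hat c_n-c_\tau}{\sqrt{V_n(\tau)}}\xrightarrow{\ \mathcal D\ }\mathcal N(0,1),\qquad \frac{c^\circ\hat s/\sqrt{2n}}{V_n(\tau)}\xrightarrow{\ P\ }1 .$$

**Remark 3.3.** Three cases can be distinguished.

*Case (i): $\bar\gamma_n=0$.* For a fixed model, (3.4) means that $\beta_\tau\ne\alpha_\tau$ almost surely. The theorem gives
$$V_n(\tau)=c_\tau|\beta_\tau-\alpha_\tau|\left\{\frac{(C_++C_-)\chi_\tau^Y\,c_\tau^{1-Y/2}}{2(2-Y)^{Y/2}}\right\}^{1/2}\frac{(\log n)^{(2-Y)/4}}{n^{(4-Y)/4}}.$$
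This covers perfect leverage ($\alpha=0$) and pure-jump volatility that responds to price jumps ($\beta=0$).

*Case (ii): $\bar\gamma_n=1$.* If $\gamma_\tau\neq0$, the rate is $n^{-1/4}$, also for $Y\ge20/11$. The variance is $\sqrt{1-\rho_\tau^2}$ times the minimum of (1.1), which is the gain familiar from Nelson and Foster (1994).

*Case (iii): $\bar\gamma_n\asymp(\Delta\log n)^{(2-Y)/4}$.* Both sources contribute. If $\alpha=0$, then
$$s_n(\tau)^2=\tilde\sigma_\tau^2\big\{1-\rho_\tau^2+\rho_\tau^2\,\epsilon_n(\tau)/c_\tau\big\}.$$
The ratio $\epsilon_n/c$ decays slowly. For the standard symmetric stable constants with $Y=1.75$, $\chi=1$, $c=1.5$ and $n=42900$, as in a design of Boniece, Figueroa-López and Zhou (2025), it is about $0.33$. The last term would then exceed $1-\rho^2$ already at $\rho=-0.9$.

**Remark 3.4.** The values of $k$, $u_n$ and $N$ were chosen for the proofs, and we make no claim about finite-sample performance. We also do not treat adaptation to an unknown order $\bar\gamma_n$.

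## 4. Lower bounds and minimax rates

Let $a,\tilde a$ be smooth positive functions that are bounded, bounded away from zero, and have bounded derivatives. Let $H'=a(H)$ with $H(0)=0$, and let $\kappa\in\mathbb R$. In the filtration generated by $(W,W',J)$, define
$$U=\bar\gamma_nW'+\kappa J,\qquad S_t=H\Big(\int_0^t\tilde a(U_s)\,dW_s\Big),\qquad X=S+J.\tag{4.1}$$
Then $\chi=1$ and $\sigma=a(S)\tilde a(U)$. By Itô's formula, the model belongs to $\mathcal P_n$ for $A$ large, with
$$\beta=2c\,\frac{a'}{a}(S),\qquad \alpha=2\kappa c\,\frac{\tilde a'}{\tilde a}(U),\qquad \gamma=2\bar\gamma_nc\,\frac{\tilde a'}{\tilde a}(U).$$
If $\kappa=0$, then $J$ is independent of $\sigma$. If $a\equiv1$ and $\bar\gamma_n=0$, the volatility is a pure-jump process. An estimator is any measurable function of $(X_{t_i})_{i\le n}$, and it may depend on the model.

**Theorem 4.1.** *Consider (4.1), with $\nu$ as in Assumption 1. Suppose that (3.4) holds, and that either $Y\ge4/3$ or $\bar\gamma_n\ge n^{-1/6}$. For any estimators $\check c_n$, let $\mathcal E_n=(\check c_n-c_\tau)/\sqrt{V_n(\tau)}$. Then every subsequential limit law of $\mathcal E_n$ has variance at least one, and*
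$$\limsup_{n\to\infty}\mathbb P(|\mathcal E_n|\le x)\le x\qquad\text{for all }x>0.$$

Hence the variance in Theorem 3.2 is optimal in these models, including its constant, even among estimators that know $\nu$, $a$, $\tilde a$ and $\kappa$. The next result does not require (3.4).

**Theorem 4.2.** *Let $1<Y<2$, let $\bar\gamma_n\in[0,1]$, and let $A$ be large enough. The version of (2.2) with $\hat Y=Y$, $N=2$ and $b=b_n$ satisfies*
$$\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{\mathcal P_n}\mathbb P(|\hat c_n-c_\tau|>Kr_n)=0.$$
*Conversely, for some $x>0$,*
$$\liminf_{n\to\infty}\inf_{\check c_n}\sup_{\mathcal P_n}\mathbb P(|\check c_n-c_\tau|>xr_n)\ge\tfrac13 .$$
*The lower bound remains true if $J$ is required to be independent of $\sigma$.*

**Remark 4.3.** Over a window of length $b$, the hidden jumps contribute an error of order $(b\epsilon_n)^{1/2}$ and the drift of $c$ one of order $b$. At $b=n^{-1/3}$, the first dominates exactly when $Y\ge4/3$. This mechanism is different from the one behind the classical restriction $Y<4/3$.

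## Appendix A. Main proofs

Let $\psi(z)=\int(e^{\mathrm izx}-1-\mathrm izx)\nu(x)\,dx$. Assumption 1 and the inequality $1-\cos y\le|y|$ give, for some $C_Y>0$,
$$|\psi'(z)|\le C|z|^{Y-1},\qquad \operatorname{Re}\psi(z)=-C_Y|z|^Y+O(1+|z|).\tag{A.1}$$
In particular $|\psi(z)|\le C|z|^Y$. The truncation inequality for characteristic functions then gives, for bounded deterministic $L$,
$$\mathbb P\Big(\Big|\int L\,dJ\Big|>x\Big)\le Cx^{-Y}\int|L|^Ydt.\tag{A.2}$$

For each weight vector of Steps 3 and 4, summation by parts gives $w[U]=\int L_w\,dU$. The function $L_w$ is predictable and constant on sampling intervals, with $|L_w|\le4$ and $|\int L_w\,dt|\le\Delta$. The functions $L_{w^{(l)}}$ are translates of one another, supported in the respective triples. They satisfy $\int L_{w^{(l)}}^2dt\sim d$, and $|L_{w^{(l)}}|\ge1/2$ on a set of measure at least $d$.

All supports lie in $(T,\tau+d]$. Under the conditions of Proposition 3.1 we have $\hat r_n\sim r_n$ and $d\sim Nb_n$, so the length $h$ of this interval satisfies
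$$h\le CN^2b_n\le CN^2\omega_nr_n .$$

### A.1. Proof of Theorem 3.2

We condition on $\mathcal F_{\tau/2}$, assume (3.1), and work on $\Omega_n$. Since $Y\ge4/3$, every fixed power of $N$ times $\omega_n$ tends to zero.

**a) Reduction to Lévy processes.** Dropping $F,\tilde F$ and freezing the integrands at time $T$ changes $w[X]$ and $w[c]$ by $O_1(h)$, by Assumption 1 and the Itô isometry. Together with (3.3), this gives
$$\begin{aligned}w[Q]&=\chi_Tw[J]-w[G]+O_1(N^6\omega_nr_n),\\ w[c-\beta_TP-\alpha_TQ]&=w[M]+O_1(N^6\omega_nr_n),\end{aligned}\tag{A.3}$$
where $M=\gamma_TW'-(\beta_T-\alpha_T)G$.

Given $\mathcal F_T$, the increments of $(M,J,G)$ after $T$ are those of a Lévy process independent of $W$. The jumps of $M$ are bounded by $Cv=o(r_n)$. Since $v\sim v_n(T)$, $N\to\infty$ and $q(x)\to1$, we have $\int g(\chi_Tx)^2\nu(x)\,dx\sim\epsilon_n(T)$. Also $\gamma_T-\gamma_\tau=O_P(\sqrt h)=o_P(\ell_n)$. Hence the variance of $M$ per unit time is at most $C\ell_n^2$ and equals
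$$s_n(\tau)^2+o_P(\ell_n^2).\tag{A.4}$$

**b) The regression.** Define $\mathbf W,\mathbf J,\mathbf G,\mathbf M$ in the same way as $\mathbf P$. Each has conditionally i.i.d. coordinates. The vector $\mathbf W$ is isotropic Gaussian and independent of the other three.

We first claim that, for $p\in(Y,2)$,
$$\|\mathbf J\|_p=O_P\big((Nd)^{1/Y}\big),\qquad (Nd)^{1/Y}=O_P(|\mathbf J|),\qquad |\mathbf G|=o_P(|\mathbf J|).\tag{A.5}$$
By (A.2), $\sum_l\mathbb E[(|\mathbf J_l|/x)^p\wedge1]\le CNd\,x^{-Y}$, which gives the first bound.

For the second, let $z=K(Nd)^{-1/Y}$, so that $z\to\infty$, and let $\xi_1,\dots,\xi_N$ be independent standard normal variables, independent of $\mathbf J$. By (A.1),
$$\mathbb Ee^{-z^2|\mathbf J|^2/2}=\mathbb Ee^{\mathrm iz\langle\xi,\mathbf J\rangle}\le\mathbb E\exp\Big(-\frac{C'K^Y}N\sum_l|\xi_l|^Y\mathbf 1_{\{z|\xi_l|\ge C\}}\Big).$$
The upper limit in $n$ tends to zero as $K\to\infty$.

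The third bound follows from $|\mathbf G|=O_P(v^{1-Y/2}\sqrt{Nd})$ and $v=o(b_n^{1/Y})$.

Put $\mathbf E=\mathbf C-\beta_T\mathbf P-\alpha_T\mathbf Q$ and $\Lambda=|\mathbf J|+r_n$. The martingale term of (3.2) contributes a variance of at most $C/(nd)\le Cr_n^2/N$ to each coordinate of $\mathbf C$. Therefore (3.2), (3.3), (A.3) and (A.5) give
$$\mathbf E=\mathbf M+O_P(r_n),\qquad \mathbf P=\sigma_T\mathbf W+o_P(\sqrt{Nd}),\qquad \mathbf Q=\chi_T\mathbf J+o_P(\Lambda).\tag{A.6}$$

The coordinates of $\mathbf M$ have fourth moments at most $C(\ell_n^4d^2+v^2\ell_n^2d)\le C\ell_n^4d^2$. Hence
$$|\mathbf M|^2/(Nd)=s_n(\tau)^2+o_P(\ell_n^2),\tag{A.7}$$
and in particular $|\mathbf M|=O_P(Nr_n)$. The exponent $p'$ conjugate to $p$ lies in $(2,4)$, so $\|\mathbf M\|_{p'}=O_P(N^{1/p'}\ell_n\sqrt d)=o_P(Nr_n)$. By Hölder's inequality and (A.5),
$$\langle\mathbf J,\mathbf M\rangle=o_P(\Lambda Nr_n).$$

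Let $\mathbf n=\mathbf P/|\mathbf P|$ and $\mathbf Q^\perp=\mathbf Q-\langle\mathbf n,\mathbf Q\rangle\mathbf n$. The vector $\mathbf n$ differs by $o_P(1)$ from $\mathbf W/|\mathbf W|$, which is uniform on the sphere and independent of $(\mathbf M,\mathbf J)$. As $N\to\infty$, it follows that
$$\langle\mathbf n,\mathbf E\rangle=o_P(Nr_n),\qquad \langle\mathbf n,\mathbf Q\rangle=o_P(\Lambda),\qquad \mathbf Q^\perp=\chi_T\mathbf J+o_P(\Lambda).$$
The normal equations are
$$\hat\alpha-\alpha_T=\frac{\langle\mathbf Q^\perp,\mathbf E\rangle-\hat r_n^2\alpha_T}{|\mathbf Q^\perp|^2+\hat r_n^2},\qquad \hat\beta-\beta_T=\frac{\langle\mathbf n,\mathbf E\rangle-(\hat\alpha-\alpha_T)\langle\mathbf n,\mathbf Q\rangle}{|\mathbf P|}.\tag{A.8}$$
Consequently
$$\hat\alpha-\alpha_T=o_P(Nr_n/\Lambda),\qquad \hat\beta-\beta_T=o_P(\ell_n).\tag{A.9}$$
The residual vector is thus $\mathbf M+o_P(Nr_n)$. By (A.7) and (3.4), $\hat s/s_n(\tau)\to1$ in probability. This proves the second assertion, and shows that $b/b_n$ and $b_n/b$ are tight.

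**c) The limit.** The weights of Step 4 are $\mathcal F_{\tau-d}$-measurable. Since $k\Delta\ll b\ll d$,
$$\frac1k\sum_jw_j^2\sim\frac1{4nb},\qquad \int L_w^2\,dt\sim\frac b4,\qquad \int|L_w|^Ydt=O_P(b_n).$$
Hence $w[P]=O_P(\sqrt{b_n})$ and, by (A.2) and (A.3), $w[Q]=O_P(b_n^{1/Y}+N^6\omega_nr_n)$. By (A.5) and (A.9),
$$(\hat\beta-\beta_T)w[P]=o_P(r_n),\qquad (\hat\alpha-\alpha_T)w[Q]=o_P(r_n)\,(N^{1-2/Y}+N^7\omega_n)=o_P(r_n).$$
Now (3.2) and (A.3) give
$$\hat c_n-c_\tau=c_T\sum_j\frac{w_j}k\sum_{i\in I_j}(Z_i^2-1)+\int L_w\,dM+o_P(r_n).$$
Given $\mathcal F_{\tau-d}$, the two terms are independent sums of independent variables. Lyapunov's condition holds because $nb\to\infty$ and the jumps of $M$ are $o(r_n)$. By (A.4) and the choice of $b$, the conditional variance is asymptotic in probability to
$$\frac{c_\tau^2}{2nb}+\frac{b\,s_n(\tau)^2}4\sim V_n(\tau).\qquad\square$$

### A.2. Proof of Theorem 4.1

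We integrate by parts in the unobserved variables while holding the data fixed.

Let $\varphi_\Sigma$ be the $\mathcal N(0,\Sigma)$ density and $\Sigma_i=\int_{t_{i-1}}^{t_i}\tilde a(U_t)^2dt$. Given the paths of $W'$ and $J$, the data have density $\prod_ip_i$, where
$$p_i=\frac{\varphi_{\Sigma_i}\big(H^{-1}(S_{t_i})-H^{-1}(S_{t_{i-1}})\big)}{a(S_{t_i})},\qquad S=X-J.\tag{A.10}$$
In this proof, $Z_i$ denotes $\Sigma_i^{-1/2}\{H^{-1}(S_{t_i})-H^{-1}(S_{t_{i-1}})\}$. It is standard normal given $\mathcal F_{t_{i-1}}$ and the paths of $W'$ and $J$.

Call a jump of $J$ *marked* if its absolute size exceeds $\underline y=(\Delta\log n)^{1/Y}$. Let $J^0$ be $J$ minus the sum of its marked jumps. Let $E_i$ be the event that $(t_{i-1},t_i]$ contains exactly one marked jump and that $W'$ and $J^0$ oscillate by at most $\Delta^{1/4}$ there. On $E_i$, let $y$ be the size of this jump and let $x=\Delta_iX-\Delta_iJ^0$.

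Let $\mathcal H_i$ be generated by $\mathcal F_{t_{i-1}}$, the paths of $W'$ and $J^0$ up to $t_i$, and the times of the marked jumps up to $t_i$. Given $\mathcal H_i$, on $E_i$, the pair $(x,y)$ has density proportional to
$$\pi_i(x,y)=\nu(y)\mathbf 1_{\{|y|>\underline y\}}\,p_i ,$$
where $S_{t_i}=S_{t_{i-1}}+x-y$ and $\Sigma_i$ is regarded as a function of $y$. Put $z_n=\Delta^{1-Y/2}$. The following lemma is proved in Appendix B.2.

**Lemma A.1.** *Fix $\delta\in(0,1/4)$ and let $\varkappa_\delta=(1-\delta)^{2-Y}-\delta^{2-Y}$. There are functions $\theta_i(x,y)$ and $\lambda_i(x,y)$, determined by $\pi_i$ and $(S_{t_{i-1}},U_{t_{i-1}})$ and set to zero off $E_i$, with the following properties. The function $y\mapsto\theta_i\pi_i$ is absolutely continuous with compact support, and $\partial_y(\theta_i\pi_i)=-\lambda_i\pi_i$. Uniformly in $i$ and in the past,*
$$\mathbb E_{i-1}\theta_i=1,\qquad 0\le\theta_i\le Cz_n^{\delta-2}\sqrt{\log n},\qquad \mathbb E_{i-1}\lambda_i^2=\frac{1+o(1)}{\varkappa_\delta\,\Delta\,\epsilon_n(t_{i-1})}.$$

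In particular, $\mathbb E(\lambda_i\mid\mathcal H_i)=0$.

**a) The perturbation.** Redefine $T$ as the last sampling time before $\tau-b_n\log n$. Fix $K>1$ and work on the event $\Omega^K=\{s_n(T)\ge\ell_n/K\}$. Constants may now depend on $K$ and $\delta$. Write $s,\epsilon,V$ for $s_n(T),\epsilon_n(T),V_n(T)$, and set
$$b=\frac{\sqrt2\,c_T}{s\sqrt n},\qquad m=nb,\qquad e(t)=e^{-|t-\tau|/b},\qquad e_i=e(t_i),$$
$$B=\frac{\sqrt V(\alpha_T-\beta_T)\epsilon}{s^2},\qquad B'=\frac{\sqrt V\gamma_T}{s^2}.$$
Off $\Omega^K$ put $B=B'=0$. On $\Omega^K$ we have $b\asymp b_n$, and both $mB^2$ and $m\bar\gamma_n^2B'^2$ are bounded.

Suppose first that $\bar\gamma_n>(\Delta\log n)^{(2-Y)/4}\log n$. Then $\epsilon/s^2=o(1)$ on $\Omega^K$. In this case we put $B=0$ and do not perturb $J$, which changes the formulas below by $o(1)$.

Otherwise, the hypotheses imply $Y\ge4/3$ and $\ell_n\le z_n^{1/2}\log^2n$. Then
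$$\theta_i/m\le Cz_n^{\delta-3/2}n^{-1/2}\log^3n\le Cz_n^\delta\log^3n=:\iota_n\to0.\tag{A.11}$$
Let $D_i=0$ for $t_i\le T$. For later $i\le n$, define
$$D_i=D_{i-1}+\mu_i\theta_i,\qquad \mu_i=\begin{cases}e_i/m,&i\le i_0,\\-D_{i-1}/m,&i>i_0.\end{cases}$$
The variable $D_i$ will be the displacement of $J_{t_i}$. The feedback after $\tau$ returns it towards zero, so that later data reveal little.

By (A.11), $\mathbb E_{i-1}\theta_i^2\le\iota_nm$. For $i\le i_0$, the $\mathcal F_T$-conditional variance of $D_i$ is therefore at most $C\iota_ne_i^2$, and its conditional mean is $(1+O(1/m))(e_i-e(T))$. For $i>i_0$,
$$\mathbb E_{i-1}D_i=(1-1/m)D_{i-1},\qquad \mathbb E_{i-1}D_i^2\le\big(1-(2-\iota_n)/m\big)D_{i-1}^2 .$$
Since $(\tau-T)/b\to\infty$, these relations give
$$\mathbb E_T|D_{i_0}-1|^2\to0,\qquad \frac1m\sum_{t_i>T}\mathbb E_T|D_{i-1}-e_i|^2\to0,\tag{A.12}$$
uniformly on $\Omega^K$.

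**b) Integration by parts.** Let $f$ be bounded with a bounded continuous derivative, and let $\mathcal E=(\check c_n-c_\tau)/\sqrt V$. On $E_i$, increase $y$ at unit speed while keeping the data, $W'$ and the rest of $J$ fixed. From $t_i$ on, $S$ moves at speed $-1$ and $U$ at speed $\kappa$. Hence $c_\tau$ moves at speed $(\alpha_\tau-\beta_\tau)\mathbf 1_{\{i\le i_0\}}$.

For $l>i$, the derivative $\zeta_l$ of $\log p_l$ does not depend on $i$. It satisfies $\mathbb E_{l-1}\zeta_l=0$, because it is the score of the conditional density of $\Delta_lX$. Differentiating (A.10) gives
$$\mathbb E_{l-1}\Big|\zeta_l-\frac{\alpha_{t_{l-1}}-\beta_{t_{l-1}}}{2c_{t_{l-1}}}(Z_l^2-1)\Big|^2\le C\Delta.\tag{A.13}$$

The $y$-derivative of $f(\mathcal E)\,\theta_i\pi_i\prod_{l>i}p_l$ integrates to zero. Multiply it by $B\mu_i$, which does not depend on $y$, integrate over the remaining variables, and sum over $i$. This yields
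$$\mathbb E\Big[f'(\mathcal E)\frac{BD_{i_0}(\alpha_\tau-\beta_\tau)}{\sqrt V}\Big]=\mathbb E\Big[f(\mathcal E)\,B\sum_{t_i>T}(D_{i-1}\zeta_i-\mu_i\lambda_i)\Big].\tag{A.14}$$

Next, shift $W'$ after time $T$ in the direction $\tilde e(t)=(e(t)-e(T))_+$, keeping the data and $J$ fixed. The Cameron–Martin formula gives
$$\mathbb E\Big[f'(\mathcal E)\frac{B'\tilde e(\tau)\gamma_\tau}{\sqrt V}\Big]=\mathbb E\Big[f(\mathcal E)\,B'\Big(\sum_{t_i>T}\zeta_i'-\int\tilde e'\,dW'\Big)\Big],\tag{A.15}$$
where
$$\zeta_i'=\bar\gamma_n(Z_i^2-1)\,\Sigma_i^{-1}\int_{t_{i-1}}^{t_i}(\tilde a\tilde a')(U_t)\,\tilde e(t)\,dt .$$
Write the sum of (A.14) and (A.15) as $\mathbb E[f'(\mathcal E)\Gamma]=\mathbb E[f(\mathcal E)\mathcal S]$. By (A.12) and the choice of $B,B'$, we have $\Gamma-\mathbf 1_{\Omega^K}\to0$ in $L^1$.

**c) The information.** The variable $\mathcal S$ is a sum of martingale differences. Use (A.12) to replace $D_{i-1}$ by $e_i$. Then use (A.13) and the mean-square continuity of $(S,U)$ to freeze the coefficients at $T$. On $\Omega^K$, up to a term that vanishes in $L^2$,
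$$\mathcal S=\frac{\sqrt V}{2c_T}\sum_{t_i>T}e_i(Z_i^2-1)-\frac Bm\sum_{t_i>T}\pm e_i\lambda_i-B'\int\tilde e'\,dW',$$
with the plus sign for $i\le i_0$. Since $\sum e_i^2\sim m$, the $\mathcal F_T$-conditional variances of the three terms are, up to $o(1)$,
$$\frac{Vm}{2c_T^2}=\frac12,\qquad \frac{B^2}{\varkappa_\delta b\epsilon}=\frac{(\alpha_T-\beta_T)^2\epsilon}{2\varkappa_\delta s^2},\qquad \frac{B'^2}b=\frac{\gamma_T^2}{2s^2}.$$
The third term is orthogonal to the other two. The conditional correlation of $\lambda_i$ and $Z_i^2-1$ tends to zero uniformly, by Cauchy–Schwarz, because $\lambda_i$ vanishes off $E_i$ and $\mathbb P(E_i\mid\mathcal F_{t_{i-1}})\le C/\log n$. Hence $\mathbb E\mathcal S^2\le\varkappa_\delta^{-1}+o(1)$.

By (3.4), $V/V_n(\tau)\to1$ in probability, and $\liminf_n\mathbb P(\Omega^K)\to1$ as $K\to\infty$. Apply Cauchy–Schwarz, and then let $K\to\infty$ and $\delta\to0$. We obtain
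$$\limsup_{n\to\infty}\Big\{\mathbb Ef'(\mathcal E)-\big(\mathbb Ef(\mathcal E)^2\big)^{1/2}\Big\}\le0 .$$
For a limit law with finite variance and mean $\mu$, take $f(z)=R\tanh((z-\mu)/R)$ and let $R\to\infty$. This proves the first assertion. For the second, take $f$ with $f'\ge\mathbf 1_{[-x-\varepsilon,x+\varepsilon]}$ and $|f|\le x+2\varepsilon$, and let $\varepsilon\to0$. $\square$

### A.3. Proof of Theorem 4.2

**Upper bound.** It suffices to prove $\hat c_n-c_\tau=O_P(r_n)$ along every sequence of models. The relations (A.3), (A.5) and (A.8) hold for $N=2$ and all $Y\in(1,2)$, and $M$ still has variance at most $C\ell_n^2$ per unit time. Since $\omega_n\le1$ and $\omega_nr_n=o(\sqrt{b_n})$, the estimates (A.6) become
$$\mathbf E=O_P(r_n),\qquad \mathbf P=\sigma_T\mathbf W+o_P(\sqrt{b_n}),\qquad \mathbf Q=\chi_T\mathbf J+o_P(|\mathbf J|)+O_P(r_n).$$
The direction of $\mathbf W$ is uniform on the circle and independent of $\mathbf J$. Hence $\Lambda=O_P(|\mathbf Q^\perp|+r_n)$, and (A.8) gives
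$$\hat\alpha-\alpha_T=O_P(r_n/\Lambda),\qquad \hat\beta-\beta_T=O_P(r_n/\sqrt{b_n}).$$
For the kernel weights, $w[P]=O_P(\sqrt{b_n})$ and $w[Q]=O_P(b_n^{1/Y}+r_n)=O_P(\Lambda)$. The claim now follows from (3.2) and (A.3).

**Lower bound.** By passing to subsequences, we may treat two cases separately.

If $Y\ge4/3$ or $\bar\gamma_n\ge n^{-1/6}$, take (4.1) with $a=\tilde a=2+\tanh$ and $\kappa=0$. Since $(S_\tau,U_\tau)$ is tight and $a'>0$, condition (3.4) holds, so $r_n^2=O_P(V_n(\tau))$. By Theorem 4.1, $\limsup_n\mathbb P(|\check c_n-c_\tau|\le xr_n)\le1/2$ for some $x>0$ that does not depend on the estimators.

In the remaining case, $r_n=n^{-1/3}$ for large $n$. Take $\chi=1$ and $F=0$, and compare the deterministic variances $c_t=1$ and $c_t=1+\varepsilon(n^{-1/3}-|t-\tau|)_+$. Even if $J$ is revealed, the Kullback–Leibler divergence is at most
$$Cn\int_0^1(c_t-1)^2dt\le C\varepsilon^2 .$$
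For small $\varepsilon$, the total variation distance is thus at most $1/3$, while the two values of $c_\tau$ differ by $\varepsilon r_n$. The two-point bound completes the proof. $\square$

## Appendix B. Additional technical proofs

### B.1. Proof of Proposition 3.1

Assumption 1 gives
$$\mathbb E_{i-1}\big|\Delta_iX-\sigma_{t_{i-1}}\Delta_iW-\chi_{t_{i-1}}\Delta_iJ\big|\le C\Delta.\tag{B.1}$$

**Proof of (3.1) and (3.2).** Let $u\in[u_n/4,u_n]$ and
$$\Phi_t=\exp\big\{-u^2c_t/2+\Delta\psi(u\chi_t/\sqrt\Delta)\big\}.$$
By (A.1), $\Phi_t$ is a uniformly Lipschitz function of $(c_t,\chi_t)$, and $\Phi_t=e^{-u^2c_t/2}+O(z_n)$. In particular $|\Phi_t|\ge3/4$. By (B.1),
$$e^{\mathrm iu\Delta_iX/\sqrt\Delta}=\Phi_{t_{i-1}}+\xi_i+O(\sqrt\Delta),$$
where the $\xi_i$ are bounded martingale differences.

Let $t$ be the starting time of block $j$. The second moments of $\hat\phi_j(u)-\Phi_t$ and of $\Phi_{t_{i-1}}-\Phi_t$, $i\in I_j$, are at most $C(k^{-1}+k\Delta)\le Cn^{-2/5}$, conditionally on $\mathcal F_t$. For complex $|z|\le1$,
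$$\log(|z|\vee\tfrac12)=\log|\Phi_t|+\operatorname{Re}\frac{z-\Phi_t}{\Phi_t}+O(|z-\Phi_t|^2).$$
Apply this to $z=\hat\phi_j(u)$, subtract its average over $z=\Phi_{t_{i-1}}$, and use (A.1). The result is
$$\hat c_j(u)=\frac1k\sum_{i\in I_j}\big\{c_{t_{i-1}}+2C_Yz_nu^{Y-2}\chi_{t_{i-1}}^Y+\eta_i(u)\big\}+O_1(u^{-2}n^{-2/5}),\tag{B.2}$$
where $\eta_i(u)=-2u^{-2}\operatorname{Re}(\xi_i/\Phi_t)$.

By (A.1) and (B.1), $\mathbb E_{i-1}|e^{\mathrm iu\Delta_iX/\sqrt\Delta}-e^{\mathrm iu\sigma_{t_{i-1}}Z_i}|^2\le Cz_n$. A Taylor expansion of the cosine therefore gives
$$\mathbb E_{i-1}\big|\eta_i(u)-c_{t_{i-1}}(Z_i^2-1)\big|^2\le C(u^4+u^{-4}z_n)\le Cu_n^4.\tag{B.3}$$

Averaging (B.2) over the blocks in $[0,\tau/2]$ yields, for $u\in\{u_n,u_n/2\}$,
$$\mathcal D(u)=2C_Y(2^{2-Y}-1)z_nu^{Y-2}\,\overline{\chi^Y}+O_P(u_n^{-2}n^{-2/5}),$$
where $\overline{\chi^Y}\ge A^{-Y}$ is the corresponding average of $\chi^Y$. If $Y\ge4/3$, then $z_n\ge n^{-1/3}$, and so $\hat Y-Y=O_P(u_n^{-2}n^{-2/5}/z_n)$. This proves (3.1).

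The jump bias left in $\tilde c_j$ is at most $Cz_nu_n^{-1}|\hat Y-Y|\le Cn^{-3/8}\log n$. Thus (B.2) and (B.3) give (3.2). They also give $c^\circ-c_T=O_P(n^{-1/5}+z_n\log n)$, so $\mathbb P(\Omega_n)\to1$.

**Proof of (3.3).** We work on $\Omega_n$, where $v^2\asymp\Delta\log n$ and $v^{2-Y}\le C\ell_n^2$. The function $g$ is odd, and $\|g^{(j)}\|_\infty\le CN^jv^{1-j}$ for $0\le j\le3$. For $|\chi|\le A$, splitting the Lévy measure at $|x|=v$ shows that the generator $\mathcal A$ of $\chi J$ satisfies
$$\|\mathcal Af\|_\infty\le C\big(\|f''\|_\infty v^{2-Y}+\|f'\|_\infty v^{1-Y}\big).\tag{B.4}$$
The remainder in (3.3) is $\sum_iL_w(t_i)R_i$, where $R_i=g(\Delta_iX)-\sigma_T\Delta_iW-\Delta_iG$. We bound its martingale part and its compensator separately.

*The martingale part.* Put $x_i=\sigma_T\Delta_iW$ and $y_i=\chi_T\Delta_iJ$, and write $R_i=R_{i,1}+R_{i,2}+R_{i,3}$, where
$$R_{i,1}=g(\Delta_iX)-g(x_i+y_i),\qquad R_{i,2}=g(x_i+y_i)-x_i-g(y_i),\qquad R_{i,3}=g(y_i)-\Delta_iG.$$

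The difference $\Delta_iX-x_i-y_i$ is the sum of $\Delta_iF$ and a term with second moment at most $C\Delta h$. Since $|g(x+y)-g(x)|\le C(N|y|\wedge v)$, we get $\mathbb ER_{i,1}^2\le CN^2\Delta(h+v)$.

Next, $|R_{i,2}|\le CN|x_i|$, and $R_{i,2}=0$ unless $|y_i|>v/(8N)$ or $|x_i|>(1-\frac1{8N})v$. By independence and (A.2), the first event contributes at most $CN^4\Delta^2v^{-Y}$ to $\mathbb ER_{i,2}^2$. For the second event, the choice of $v$ gives
$$\Big(1-\frac1{8N}\Big)^2\frac{v^2}{c_T\Delta}\ge\Big(1+\frac1{3N}\Big)(2-Y)\log n .$$
Its contribution is therefore at most $CN^2\Delta\sqrt{\log n}\,z_n^{1+1/(3N)}$. Both contributions are bounded by $CN^4\Delta v^{2-Y}/\log n$.

For $R_{i,3}$, apply Itô's formula to $g(\chi_T(J_t-J_{t_{i-1}}))$. By (B.4), the drift is at most $CN^2\Delta v^{1-Y}$. For the martingale, we use
$$|g(x+y)-g(x)-g(y)|\le CN^2(|x|\wedge v)(|y|\wedge v)/v$$
and the bound $\mathbb E(|J_t|\wedge v)^2\le Ctv^{2-Y}$, which follows from (A.2). This gives $\mathbb ER_{i,3}^2\le CN^4\Delta^2v^{2-2Y}$.

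Since $1<Y<2$, both $v$ and $\Delta v^{2-2Y}$ are $o(v^{2-Y}/\log n)$. Summing over the window, the martingale part has variance at most
$$CN^4h\big(h+v^{2-Y}/\log n\big)\le CN^8\omega_n^2r_n^2 .$$

*The compensator.* Let $\mathfrak m(\sigma,\chi)=\Delta^{-1}\mathbb Eg(\sigma W_\Delta+\chi J_\Delta)$, with $g$ held fixed. By (B.1),
$$\mathbb E_{i-1}R_i=\Delta\,\mathfrak m(\sigma_{t_{i-1}},\chi_{t_{i-1}})+O(N\Delta).$$
Since $g$ is odd, $\mathbb Eg(\sigma W_\Delta)=\mathbb E[W_\Delta g'(\sigma W_\Delta)]=0$. Dynkin's formula and (B.4), applied to $g$ and $g'$, then give
$$|\mathfrak m|\le CN^2v^{1-Y},\qquad |\partial_\sigma\mathfrak m|\le CN^3\sqrt\Delta\,v^{-Y}\le CN^3v^{1-Y}.$$
The identity $\mathbb E[J_\Delta f(J_\Delta)]=\Delta\,\mathbb E\int x\{f(J_\Delta+x)-f(J_\Delta)\}\nu(x)\,dx$ gives $|\partial_\chi\mathfrak m|\le CN^2v^{1-Y}$.

Now freeze $\mathfrak m$ at $(\sigma_T,\chi_T)$ and use $|\int L_w\,dt|\le\Delta$. The compensator has expected absolute value at most
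$$CN^3\big(h+v^{1-Y}h^{3/2}+v^{1-Y}\Delta\big)\le CN^6\big(b_n+v^{1-Y}b_n^{3/2}\big).$$
Finally, $b_n\le\omega_nr_n$, and
$$\frac{v^{1-Y}b_n^{3/2}}{r_n}=\frac{v^{2-Y}}{\ell_n^2}\cdot\frac{\sqrt\Delta}v\le\frac C{\sqrt{\log n}}\le C\omega_n .\qquad\square$$

### B.2. Proof of Lemma A.1

Write $v=v_n(t_{i-1})$ and $c=c_{t_{i-1}}$, so that $e^{-v^2/(2c\Delta)}=z_n$. Let $\bar\nu=\int_{|y|>\underline y}\nu(y)\,dy$. Then $\Delta\bar\nu\asymp1/\log n$ and $\mathbb P(E_i\mid\mathcal F_{t_{i-1}})\sim\Delta\bar\nu$. The conditional density of $(x,y)$ is $\pi_i/\bar\nu$.

On $E_i$, for $|x|,|y|\le v$, we have $\Sigma_i=\tilde a(U_{t_{i-1}})^2\Delta\,(1+O(\Delta^{1/4}))$. The exponent in (A.10) is $O(\log n)$ there. Hence, uniformly on this range,
$$\pi_i(x,y)=(1+o(1))\,\nu(y)\mathbf 1_{\{|y|>\underline y\}}\varphi_{c\Delta}(x-y).\tag{B.5}$$

For $\delta v\le|x|\le(1-\delta)v$, let
$$\mathcal B_x=[x-\delta v/2,\ x+\delta v/2],\qquad \mathcal B_x^0=\operatorname{sign}(x)\,[\underline y,2\underline y].$$
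These sets correspond to the two explanations of the return $x$: a jump, or a large Brownian increment. Since $\sqrt\Delta=o(v)$, (B.5) gives
$$\int_{\mathcal B_x}\pi_i\,dy\sim\nu(x),\qquad \int_{\mathcal B_x}y\,\pi_i\,dy\sim x\nu(x),\qquad \int_{\mathcal B_x^0}\pi_i\,dy\ge C'\underline y^{-Y}\Delta^{-1/2}z_n^{1-\delta}.$$
Let $\varpi(x)$ be the first integral divided by the third. Then $\varpi(x)\le Cz_n^\delta\log n\to0$. Define
$$\lambda^*(x,y)=x\big\{\mathbf 1_{\mathcal B_x}(y)-\varpi(x)\mathbf 1_{\mathcal B^0_x}(y)\big\},\qquad \theta^*(x,y)=\frac1{\pi_i(x,y)}\int_y^\infty(\lambda^*\pi_i)(x,y')\,dy',$$
with $0/0=0$. Set both to zero for other values of $x$ and off $E_i$.

By construction $\int\lambda^*\pi_i\,dy=0$. Thus $\theta^*\pi_i$ is absolutely continuous, with derivative $-\lambda^*\pi_i$. It is nonnegative, at most $C|x|\nu(x)\le Cv^{-Y}$, and supported in the convex hull of $\mathcal B_x^0\cup\mathcal B_x$. In the interior of this hull we have $|x-y|\le(1-\delta)v$, so $\pi_i\ge C'v^{-1-Y}\Delta^{-1/2}z_n^{1-\delta}$. It follows that
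$$0\le\theta^*\le C\Delta z_n^{\delta-1}\sqrt{\log n}.$$

Integration by parts and $\varpi\to0$ give
$$\int\theta^*\pi_i\,dy=\int y\,\lambda^*\pi_i\,dy\sim x^2\nu(x),\qquad \int(\lambda^*)^2\pi_i\,dy\sim x^2\nu(x).$$
Therefore both $\mathbb E_{i-1}\theta^*$ and $\mathbb E_{i-1}(\lambda^*)^2$ are uniformly asymptotic to
$$\Delta\int_{\delta v\le|x|\le(1-\delta)v}x^2\nu(x)\,dx\sim\varkappa_\delta\,\Delta\,\epsilon_n(t_{i-1}).$$
Since $\epsilon_n\ge C'z_n$, the functions $\theta_i=\theta^*/\mathbb E_{i-1}\theta^*$ and $\lambda_i=\lambda^*/\mathbb E_{i-1}\theta^*$ have the stated properties. $\square$

## References

Aït-Sahalia, Y., Fan, J., Laeven, R. J. A., Wang, C. D. and Yang, X. (2017). Estimation of the continuous and discontinuous leverage effects. *J. Amer. Statist. Assoc.* 112, 1744–1758.

Bismut, J.-M. (1983). Calcul des variations stochastique et processus de sauts. *Z. Wahrsch. Verw. Gebiete* 63, 147–235.

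Bobrovsky, B. Z. and Zakai, M. (1976). A lower bound on the estimation error for certain diffusion processes. *IEEE Trans. Inform. Theory* 22, 45–52.

Boniece, B. C., Figueroa-López, J. E. and Zhou, T. (2025). Debiased kernel estimation of spot volatility in the presence of infinite variation jumps. arXiv:2510.14285.

Donoho, D. L. and Johnstone, I. M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* 99, 277–303.

Figueroa-López, J. E. and Li, C. (2020). Optimal kernel estimation of spot volatility of stochastic differential equations. *Stochastic Process. Appl.* 130, 4693–4720.

Figueroa-López, J. E. and Mancini, C. (2019). Optimum thresholding using mean and conditional mean squared error. *J. Econometrics* 208, 179–210.

Figueroa-López, J. E. and Wu, B. (2024). Kernel estimation of spot volatility with microstructure noise using pre-averaging. *Econometric Theory* 40. arXiv:2004.01865.

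Foster, D. P. and Nelson, D. B. (1996). Continuous record asymptotics for rolling sample variance estimators. *Econometrica* 64, 139–174.

Heston, S. L. and Nandi, S. (2000). A closed-form GARCH option valuation model. *Rev. Financ. Stud.* 13, 585–625.

Jacod, J. and Protter, P. (2012). *Discretization of Processes.* Springer.

Jacod, J. and Reiss, M. (2014). A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. *Ann. Statist.* 42, 1131–1144.

Jacod, J. and Todorov, V. (2014). Efficient estimation of integrated volatility in presence of infinite variation jumps. *Ann. Statist.* 42, 1029–1069.

Liu, Q., Liu, Y. and Liu, Z. (2018). Estimating spot volatility in the presence of infinite variation jumps. *Stochastic Process. Appl.* 128, 1958–1987.

Liu, Y. (2026). Volatility of volatility and leverage under infinite-variation jumps: a square-root law. arXiv:2612.00542.

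Mancini, C. (2009). Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps. *Scand. J. Stat.* 36, 270–296.

Nelson, D. B. (1996). Asymptotically optimal smoothing with ARCH models. *Econometrica* 64, 561–573.

Nelson, D. B. and Foster, D. P. (1994). Asymptotic filtering theory for univariate ARCH models. *Econometrica* 62, 1–41.

Todorov, V. and Tauchen, G. (2011). Volatility jumps. *J. Bus. Econom. Statist.* 29, 356–371.
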